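# A leave-one-out proof of optimal Monte Carlo integration on matrix manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorokin, Guo, and Lim showed that independent uniform points, with Matérn weights summing to one, integrate Sobolev functions on Stiefel, Grassmann, flag, and Lagrangian Grassmann manifolds with worst-case error $O((\log N/N)^{s/d})$ in every moment. This article gives a short proof of their result, without the logarithm. A trace computation shows that, with probability at least one half, a random kernel section lies close to the span of $N$ others. Homogeneity, independent repetition, and one step of ordinary Monte Carlo turn this into the optimal rate. The argument needs no covering radius, exact cubature rule, local polynomial reproduction, or matrix concentration inequality.

## 1. Introduction

### 1.1. Motivation

The cubature rule of Sorokin, Guo, and Lim [15] is easy to describe: draw uniform random matrices, solve one linear system, and normalize the solution. Its error analysis rests on a substantial body of approximation theory on manifolds. We show that this theory can be replaced by a lemma about finitely many vectors in a Hilbert space, together with the symmetry of the manifold.

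### 1.2. Matrix manifolds

Each manifold in [15, Table 1] is the orbit of a matrix under a compact group $\mathcal G$. Below, $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, $I_{n,n}=\operatorname{diag}(I_n,-I_n)$, and $J$ is the standard symplectic matrix.

| manifold | $\mathcal G$ | $Q\cdot X$ | orbit of |
|---|---|---|---|
| Stiefel over $\mathbb F$ | $\mathrm O(n),\mathrm U(n),\mathrm{Sp}(n)$ | $QX$ | first $k$ columns of $I_n$ |
| Grassmann, flag over $\mathbb F$ | $\mathrm O(n),\mathrm U(n),\mathrm{Sp}(n)$ | $QXQ^*$ | a real diagonal matrix |
| $\mathrm{LGr}(\mathbb R^{2n})$ | $\mathrm U(n)$ | $QXQ^\top$ | $I_n$ |
| $\mathrm{LGr}(\mathbb C^{2n})$ | $\mathrm{Sp}(n)\subset\mathrm U(2n)$ | $QXI_{n,n}Q^*I_{n,n}$ | $I_{2n}$ |
| $\mathrm{LGr}(\mathbb H^{2n})$ | $\mathrm U(2n)$ | $-QXJQ^\top J$ | $I_{2n}$ |

Identify the ambient matrix space, under the Frobenius norm, with $\mathbb R^r$. Each action multiplies by unitary matrices, so $\mathcal G$ acts by linear isometries. The orbit $\mathcal M\subset\mathbb R^r$ is therefore a closed embedded submanifold, and its normalized volume $\mu$ is the invariant probability measure. We assume that its dimension $d$ is positive. Nothing else about these manifolds will be used.

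### 1.3. Worst-case error in reproducing kernel Hilbert spaces

For points $\mathcal X=(X_1,\dots,X_N)$, weights $w\in\mathbb R^N$, and a reproducing kernel Hilbert space $H=H(K)$, let
$$
\mathrm{WCE}(\mathcal X,w,H)=\sup_{\|f\|_H\le1}\Big|\int_{\mathcal M}f\,d\mu-\sum_{i=1}^Nw_if(X_i)\Big|.
$$
Let $\varphi_0\equiv1,\varphi_1,\dots$ be an orthonormal basis of $L_2(\mu)$ with $-\Delta_{\mathcal M}\varphi_\ell=\lambda_\ell\varphi_\ell$ and $0=\lambda_0\le\lambda_1\le\cdots$. For $s>d/2$, the Sobolev space $H^s(\mathcal M)$ has the orthonormal basis $(1+\lambda_\ell)^{-s/2}\varphi_\ell$ and a continuous reproducing kernel $K_{\mathrm B}$, the Bessel kernel.

With $\nu=s-d/2$ and $\sigma,\kappa>0$, the Matérn kernel is
$$
K_{\mathrm M}(X,Y)=\sigma^2\phi_\nu(\|X-Y\|_{\mathrm F}),\qquad
\phi_\nu(z)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{\sqrt{2\nu}\,z}{\kappa}\Big)^\nu\mathsf K_\nu\Big(\frac{\sqrt{2\nu}\,z}{\kappa}\Big),
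$$
where $\mathsf K_\nu$ is the modified Bessel function of the second kind. The rule of [15] uses independent points with law $\mu$ and the weights
$$
\widehat w=\frac{G^{-1}\vec1}{\vec1^{\,\top}G^{-1}\vec1},\qquad G_{ij}=K_{\mathrm M}(X_i,X_j).\tag{1}
$$
The main result [15, Corollary 2.5] is that, for $q\ge1/s$ and for both $H=H^s(\mathcal M)$ and $H=H(K_{\mathrm M})$,
$$
\big(\mathbb E\,\mathrm{WCE}(\mathcal X,\widehat w,H)^q\big)^{1/q}\lesssim N^{-s/d}(\log N)^{s/d}.\tag{2}
$$
Implied constants never depend on $N$ or on the points. No rule has error of smaller order than $N^{-s/d}$ [4].

The proof of (2) in [15] takes the rate from Ehler, Gräf, and Oates [8]. Their argument combines positive cubature rules exact on Laplace eigenfunctions, Sobolev error bounds for such rules, and estimates for the random covering radius. Krieg and Sonnleitner [10, 11] removed the logarithm from [8], using moving least squares at locally adapted scales and moments of the average distance to the sample. The logarithm-free Sobolev rate is thus due to them. For general kernels, Bach [2] uses an operator Bernstein inequality, and Neumayer, Schäfer, and Ullrich [12] use discretization of the $L_1$ norm. On independent points, both of these approaches retain the logarithm.

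### 1.4. Challenges addressed in this article

We prove (2) without the logarithm and for all $q>0$ (Corollary 2.7). We also reprove the two supporting results [15, Theorems 2.1 and 2.4]. The contribution is the proof of the rate, which has to overcome two difficulties.

1. *A random sample has large holes.* Arguments that require the sample to be good everywhere lose a logarithm, and arguments that adapt to the holes need local constructions. We ask only that the sample be good at one point, with probability one half. This follows from exchangeability and Lemma 2.2.

2. *A statement holding with probability one half says little about an integral.* Here symmetry helps. It allows the test point to be fixed, and at a fixed point the failure probabilities of independent batches multiply. A control variate then passes from point values to the integral.

Several ingredients have precedents. The exchangeability argument comes from column subset selection; see Chierichetti et al. [7, Lemma 6] and, closest to our use, Bhaskara and Kumar [3, Section 4]. Those arguments invoke the existence of a good subset of columns. Lemma 2.2 replaces that step by a comparison of trace and rank, using the dual-basis formula behind the negative second moment identity of Tao and Vu [16]. The control variate step is Wasilkowski's reduction of integration to approximation [19]; see also [5, 14]. Amplification by independent repetition is standard.

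### 1.5. Outline of remaining sections

Section 2.1 treats the constraint on the weights. Section 2.2 contains the main argument, and Section 2.3 applies it to Bessel and Matérn kernels. Section 3 gives two extensions that are not needed for (2), and Section 4 concludes.

## 2. Methods

### 2.1. Weighted cubature error as a distance

Let $K$ be a continuous positive semidefinite kernel on a closed Riemannian manifold $\mathcal M$ with normalized volume $\mu$. In $H=H(K)$, put
$$
K_X=K(\cdot,X),\qquad m=\int_{\mathcal M}K_X\,d\mu(X),\qquad S_N=\operatorname{span}(K_{X_1},\dots,K_{X_N}).
$$
Since $\langle f,K_X\rangle=f(X)$ and $\langle f,m\rangle=\int f\,d\mu$, the worst-case error equals $\|m-\sum_iw_iK_{X_i}\|$. Its minimum over all weights is
$$
e(\mathcal X,H)=\operatorname{dist}(m,S_N)=\sup\Big\{\int f\,d\mu:\ \|f\|\le1,\ f(X_1)=\dots=f(X_N)=0\Big\}.\tag{3}
$$
Write $\widehat e(\mathcal X,H)$ for the minimum over weights summing to one. If $m$ is the constant function $\gamma$, such weights have squared error $w^\top Gw-\gamma$, where $G$ is the Gram matrix of $K$. When $G$ is invertible, the minimizer is therefore given by the formula in (1).

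**Theorem 2.1** (cf. [15, Theorem 2.1]). *Suppose $m\equiv\gamma>0$. Then $1\in H$, $\|1\|^2=1/\gamma$, and*
$$
\widehat e^{\,2}=\frac{e^2}{1-e^2/\gamma},\qquad e^2\le\widehat e^{\,2}\le\frac{\min_iK(X_i,X_i)}{\gamma}\,e^2.
$$

*Proof.* We have $\langle K_X,m\rangle=\gamma=\|m\|^2$, which gives the claims about $1=m/\gamma$. It also shows that weights sum to one exactly when $\sum_iw_iK_{X_i}$ lies in the hyperplane $m+m^\perp$.

Let $\theta$ be the least angle between $m$ and a nonzero vector of $S_N$. Testing with $K_{X_i}$ gives $\cos^2\theta\ge\gamma/K(X_i,X_i)>0$. A ray from the origin at an acute angle $\theta'$ to $m$ meets the hyperplane at distance $\|m\|\tan\theta'$ from $m$, and other rays miss it. Hence $\widehat e^{\,2}=\gamma\tan^2\theta$, while $e^2=\gamma\sin^2\theta$. Both formulas follow. ∎

### 2.2. Independent points and invariant kernels

We write $P_W$ for the orthogonal projection onto a subspace $W$.

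**Lemma 2.2.** *Let $v_0,\dots,v_N$ be vectors in a real Hilbert space, and let $W$ be a subspace of dimension at most $L$. Then at most $2L$ indices $i$ satisfy*
$$
\operatorname{dist}\big(v_i,\operatorname{span}\{v_j:j\ne i\}\big)>2\operatorname{dist}(v_i,W).\tag{4}
$$

*Proof.* Let $I$ be the set of these indices. By (4), the vectors $(v_i)_{i\in I}$ are linearly independent. Let $E$ be their span, and let $(u_i)_{i\in I}$ be the dual basis of $E$, so that $\langle u_i,v_j\rangle=\delta_{ij}$.

Within $E$, the vector $u_i$ is normal to the hyperplane spanned by the $v_j$ with $j\in I\setminus\{i\}$. The distance from $v_i$ to that hyperplane is thus $1/\|u_i\|$, and by (4) it exceeds $2\operatorname{dist}(v_i,W)$. Consequently
$$
\langle u_i,P_Wv_i\rangle=1-\langle u_i,v_i-P_Wv_i\rangle\ge1-\|u_i\|\operatorname{dist}(v_i,W)\ge\tfrac12.
$$
The sum of the left-hand sides over $i\in I$ is the trace of $P_EP_W:E\to E$. This map is a contraction of rank at most $L$, so its trace is at most $L$. Hence $|I|/2\le L$. ∎

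From now on, $X_0,X_1,\dots$ are independent with law $\mu$. The point $X_0$ is a test point and is not used in $S_N$. Distances to $S_N$ are infima of continuous functions of the points, so they are measurable.

**Lemma 2.3.** *Fix $v\in H$, $\alpha>0$, and $A\ge\|v\|$. Suppose that $\mathbb P(\operatorname{dist}(v,S_N)>AN^{-\alpha})\le\frac12$ for all $N\ge1$. Then, for all $q>0$ and $N\ge1$,*
$$
\mathbb E\operatorname{dist}(v,S_N)^q\le C_{\alpha q}\,(AN^{-\alpha})^q,\qquad\text{where }C_t=\sum_{j\ge1}2^{1-j}(2j)^t.
$$

*Proof.* Put $D=\operatorname{dist}(v,S_N)$ and $t_j=A(2j/N)^\alpha$. We claim that $\mathbb P(D>t_j)\le2^{-j}$ for every integer $j\ge0$. This is trivial for $j=0$. It is also trivial for $j>N$, because $D\le A$.

For $1\le j\le N$, take $j$ disjoint batches of $\lfloor N/j\rfloor\ge N/(2j)$ sample points. If $D>t_j$, then $v$ is farther than $t_j\ge A\lfloor N/j\rfloor^{-\alpha}$ from the span belonging to each batch. These $j$ events are independent, and each has probability at most $\frac12$. This proves the claim.

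The lemma now follows from $\mathbb ED^q\le\sum_{j\ge1}t_j^q\,\mathbb P(D>t_{j-1})$. ∎

**Theorem 2.4.** *Suppose a group acts transitively on $\mathcal M$ and preserves $\mu$ and $K$. Let $\alpha,B>0$. Suppose that for each integer $L\ge0$ there is a subspace $W_L\subset H$ of dimension at most $L$ with*
$$
\int_{\mathcal M}\operatorname{dist}(K_X,W_L)^2\,d\mu(X)\le B^2(L+1)^{-2\alpha}.\tag{5}
$$
*Then, for all $q>0$ and $N\ge1$,*
$$
\big(\mathbb E\,e(\mathcal X,H)^q\big)^{1/q}\le C(\alpha,q)\,B\,N^{-\alpha-1/2}.
$$

*Proof.* By invariance $\|K_X\|$ is constant. So (5) with $L=0$ gives $\|K_X\|\le B$, and hence $\|m\|\le B$.

First, we approximate a random kernel section. Take $L=\lfloor N/8\rfloor$ and apply Lemma 2.2 to $v_i=K_{X_i}$, $0\le i\le N$, with $W=W_L$. All $N+1$ indices are equally likely to satisfy (4), so
$$
\mathbb P\big(\operatorname{dist}(K_{X_0},S_N)>2\operatorname{dist}(K_{X_0},W_L)\big)\le\frac{2L}{N+1}\le\frac14.
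$$
By (5) and Markov's inequality, $\operatorname{dist}(K_{X_0},W_L)$ exceeds $2B(L+1)^{-\alpha}$ with probability at most $\frac14$. Since $L+1\ge N/8$, setting $A=4\cdot8^\alpha B$ gives
$$
\mathbb P\big(\operatorname{dist}(K_{X_0},S_N)>AN^{-\alpha}\big)\le\tfrac12.\tag{6}
$$

Next, we fix the test point. Applying one group element to all of $X,X_1,\dots,X_N$ changes neither $\operatorname{dist}(K_X,S_N)$ nor the law of the sample. By transitivity, the law of $\operatorname{dist}(K_X,S_N)$ does not depend on $X$. Thus (6) holds with any fixed $X$ in place of $X_0$, and Lemma 2.3 yields
$$
\mathbb E\operatorname{dist}(K_X,S_N)^2\le C_{2\alpha}A^2N^{-2\alpha}\qquad(X\in\mathcal M,\ N\ge1).\tag{7}
$$

Finally, we pass to the integral. For $N\ge2$, put
$$
b=\lfloor N/2\rfloor\ge N/3,\qquad R=\mathrm{Id}-P_{S_b},\qquad \overline K=\frac1b\sum_{i=b+1}^{2b}K_{X_i}.
$$
The vector $\overline K+P_{S_b}(m-\overline K)$ lies in $S_N$ and differs from $m$ by $R(m-\overline K)$. Conditionally on $X_1,\dots,X_b$, the vector $R\overline K$ is an average of $b$ independent vectors with mean $Rm$. Therefore, by (7),
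$$
\mathbb E\,e^2\le\mathbb E\|Rm-R\overline K\|^2\le\frac1b\int_{\mathcal M}\mathbb E\|RK_X\|^2\,d\mu(X)\le3^{2\alpha+1}C_{2\alpha}A^2N^{-2\alpha-1}.
$$
The resulting bound also holds for $N=1$, since $e\le B$. By Markov's inequality, $v=m$ satisfies the hypothesis of Lemma 2.3 with exponent $\alpha+\frac12$ and constant $(2\cdot3^{2\alpha+1}C_{2\alpha})^{1/2}A$. That lemma completes the proof. ∎

### 2.3. Bessel and Matérn kernels on matrix manifolds

We use four textbook facts. None of them concerns sampling or cubature.

- **(F1) Weyl's bound** [6]. On a closed $d$-dimensional Riemannian manifold, $1+\lambda_\ell\gtrsim(1+\ell)^{2/d}$.
- **(F2) Change of coordinates** [17, Chapter 4], [18, Chapter 7]. Let $\mathcal A$ and $\mathcal B$ be Euclidean spaces or closed Riemannian manifolds. Let $\Phi$ be a diffeomorphism from an open set $U\subset\mathcal A$ onto an open subset of $\mathcal B$, and let $\chi\in C_c^\infty(U)$. For $t\ge0$, the map $F\mapsto\chi\cdot(F\circ\Phi)$, with extension by zero, is bounded from $H^t(\mathcal B)$ to $H^t(\mathcal A)$. In particular, a change of metric only replaces the norm of $H^s(\mathcal M)$ by an equivalent one.
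- **(F3) The Matérn spectral density** [13, Chapter 4]. For every $p\ge1$, the Fourier transform of $\phi_\nu(\|\cdot\|)$ on $\mathbb R^p$ is a positive multiple of $(2\nu/\kappa^2+\|\omega\|^2)^{-\nu-p/2}$. Hence $\phi_\nu(\|x-y\|)$ is strictly positive definite and reproduces $H^{\nu+p/2}(\mathbb R^p)$ with an equivalent norm.
- **(F4) Restriction of kernels** [1]. The space reproduced by the restriction of a kernel $K$ to a subset consists of the restrictions of the functions in $H(K)$.

**Corollary 2.5.** *Suppose the isometries of $\mathcal M$ act transitively. Then, for $s>d/2$ and $q>0$,*
$$
\big(\mathbb E\,e(\mathcal X,H^s(\mathcal M))^q\big)^{1/q}\lesssim N^{-s/d}.
$$

*Proof.* Isometries preserve $\mu$ and act unitarily on $H^s(\mathcal M)$, so they preserve $K=K_{\mathrm B}$. Take $W_L=\operatorname{span}(\varphi_0,\dots,\varphi_{L-1})$. The coordinates of $K_X$ in the orthonormal basis $(1+\lambda_\ell)^{-s/2}\varphi_\ell$ are the values of the basis functions at $X$. By (F1),
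$$
\int_{\mathcal M}\operatorname{dist}(K_X,W_L)^2\,d\mu(X)=\sum_{\ell\ge L}(1+\lambda_\ell)^{-s}\lesssim(L+1)^{1-2s/d}.
$$
Apply Theorem 2.4 with $\alpha=s/d-1/2$. ∎

It remains to identify the Matérn space. This is the classical trace theorem, which [15] quotes from Fuselier and Wright [9]. We include the usual localization argument for completeness.

**Theorem 2.6** (cf. [15, Theorem 2.4]). *Let $\mathcal M$ be a matrix manifold from Section 1.2, and let $\nu=s-d/2>0$.*

1. *$H(K_{\mathrm M})=H^s(\mathcal M)$, with equivalent norms.*
2. *$K_{\mathrm M}$ is continuous and strictly positive definite, with $K_{\mathrm M}(X,X)=\sigma^2$. Its mean embedding $m$ is a constant $\sigma^2\widetilde\gamma$ with $\widetilde\gamma\in(0,1]$.*

*Proof.* (1) Put $t=\nu+r/2$. By (F3) and (F4), $H(K_{\mathrm M})=H^t(\mathbb R^r)|_{\mathcal M}$. The function $\phi_\nu$ does not depend on the dimension, so the same two facts give
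$$
H^t(\mathbb R^r)|_{\mathbb R^d}=H^s(\mathbb R^d).\tag{8}
$$
Cover $\mathcal M$ by finitely many charts $\Phi_j:U_j\to\mathbb R^r$ of the ambient space with $\Phi_j(U_j\cap\mathcal M)=\Phi_j(U_j)\cap\mathbb R^d$. Choose $\chi_j\in C_c^\infty(U_j)$ with $\sum_j\chi_j^2=1$ on $\mathcal M$. We now use (F2) and (8) in both directions.

If $F\in H^t(\mathbb R^r)$, then $(\chi_jF)\circ\Phi_j^{-1}$ restricts to some $g_j\in H^s(\mathbb R^d)$. Hence $F|_{\mathcal M}=\sum_j\chi_j\,(g_j\circ\Phi_j)\in H^s(\mathcal M)$.

If $f\in H^s(\mathcal M)$, then $(\chi_jf)\circ\Phi_j^{-1}\in H^s(\mathbb R^d)$ extends to some $F_j\in H^t(\mathbb R^r)$. Hence $\sum_j\chi_j\,(F_j\circ\Phi_j)\in H^t(\mathbb R^r)$ extends $f$.

The two spaces therefore coincide. Point evaluations are continuous in both, so the norms are equivalent by the closed graph theorem.

(2) The function $\phi_\nu$ is continuous and positive, with $\phi_\nu(0)=1$. Strict positive definiteness is part of (F3), and it implies $\phi_\nu\le1$. The group $\mathcal G$ preserves $\mu$ and the Frobenius distance, so $m$ is invariant and hence constant. The number $\widetilde\gamma$ is an average of values of $\phi_\nu$, so it lies in $(0,1]$. ∎

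**Corollary 2.7** (main result). *Let $\mathcal M$ be a matrix manifold from Section 1.2, and let $s>d/2$. Let $X_1,\dots,X_N$ be independent with law $\mu$, and let $\widehat w$ be the Matérn weights (1). For every $q>0$, and for both $H=H^s(\mathcal M)$ and $H=H(K_{\mathrm M})$,*
$$
\big(\mathbb E\,\mathrm{WCE}(\mathcal X,\widehat w,H)^q\big)^{1/q}\lesssim N^{-s/d}.
$$
*In particular, (2) holds.*

*Proof.* The points are almost surely distinct, so $G$ is invertible. Equivalent norms give comparable worst-case errors, uniformly in the points and weights. By Theorems 2.6 and 2.1,
$$
\mathrm{WCE}(\mathcal X,\widehat w,H)\lesssim\widehat e(\mathcal X,H(K_{\mathrm M}))\le\widetilde\gamma^{-1/2}e(\mathcal X,H(K_{\mathrm M}))\lesssim e(\mathcal X,H^s(\mathcal M)).
$$
Now apply Corollary 2.5. ∎

## 3. Extensions

### 3.1. Manifolds without symmetry

The intermediate result [15, Corollary 2.3] concerns Bessel weights on an arbitrary closed manifold. It follows from the case of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, again with the logarithm-free rate of [11].

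**Corollary 3.1.** *On any closed Riemannian manifold, for $s>d/2$ and $q>0$,*
$$
\big(\mathbb E\,\widehat e(\mathcal X,H^s(\mathcal M))^q\big)^{1/q}\lesssim N^{-s/d}.
$$

*Proof.* The Bessel kernel is bounded and has $m\equiv1$. By Theorem 2.1, it suffices to bound $e$.

Cover $\mathcal M$ by finitely many charts $\Phi_j:U_j\to(-\frac14,\frac14)^d\subset\mathbb T^d$ that carry $\mu|_{U_j}$ to Lebesgue measure on $\Phi_j(U_j)$. Such charts exist: in coordinates where $\mu$ has density $\rho$, replace $x_1$ by $\int_0^{x_1}\rho(u,x_2,\dots,x_d)\,du$ and shrink the domain. Let $(\chi_j)$ be a smooth partition of unity subordinate to this cover.

Put $Y_i^{(j)}=\Phi_j(X_i)$ if $X_i\in U_j$. Otherwise, let $Y_i^{(j)}$ be an independent uniform point of $\mathbb T^d\setminus\Phi_j(U_j)$. For each $j$, the resulting sample $\mathcal Y^{(j)}$ consists of $N$ independent uniform points of $\mathbb T^d$.

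Suppose $f\in H^s(\mathcal M)$ vanishes on $\mathcal X$. Then $(\chi_jf)\circ\Phi_j^{-1}$, extended by zero, vanishes on $\mathcal Y^{(j)}$ and has integral $\int\chi_jf\,d\mu$. By (F2), its norm is $\lesssim\|f\|$. Hence (3) gives
$$
e(\mathcal X,H^s(\mathcal M))\lesssim\sum_je(\mathcal Y^{(j)},H^s(\mathbb T^d)).
$$
Apply Corollary 2.5 on $\mathbb T^d$. ∎

This route uses (F1) only for the torus, where the eigenvalues are $4\pi^2\|z\|^2$ with $z\in\mathbb Z^d$. Even Weyl's bound can therefore be replaced, in the proof of Corollary 2.7, by counting lattice points.

### 3.2. Mixed smoothness

**Remark 3.2.** For a given $N$, the proof of Lemma 2.3 uses its hypothesis only for sample sizes up to $N$. Theorem 2.4 therefore needs (5) only for $L\le N$, and $B$ may depend on $N$.

For the space $H^s_{\mathrm{mix}}(\mathbb T^d)$ with $s>1/2$, the kernel is translation invariant. The embedding into $L_2$ has singular values of order $j^{-s}(\log(j+1))^{(d-1)s}$; see [12, Section 1.1]. Let $W_L$ be the span of the first $L$ singular functions. Then (5) holds for $L\le N$ with $\alpha=s-\frac12$ and $B\asymp(\log(N+1))^{(d-1)s}$. Theorems 2.4 and 2.1 give
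$$
\big(\mathbb E\,\widehat e(\mathcal X,H^s_{\mathrm{mix}}(\mathbb T^d))^q\big)^{1/q}\lesssim N^{-s}(\log(N+1))^{(d-1)s}.
$$
The bound for independent uniform points in [12] is $N^{-s}(\log N)^{ds}$. It is obtained there with positive weights, whereas ours may be negative.

## 4. Conclusion

The optimal rate for the rule of Sorokin, Guo, and Lim follows from a trace bound, independent repetition, and the variance of a sample mean. The manifold enters the rate only through its symmetry and the growth of its Laplace eigenvalues. The method is specific to random points. It bypasses, and does not reprove, the estimates for prescribed point sets in [8, 11], including the covering-radius bound restated as [15, Theorem 2.2].
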